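# A Short Proof that k-term DNF Formulas Are Properly Learnable from Satisfying Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liśkiewicz, Lutter, and Reischuk have shown that, for fixed $k$ and $q$-bounded distributions, $k$-term DNF formulas can be learned in polynomial time from positive samples, properly, without false positives, and with small relative error. Their proof enumerates maximal monomials of a $k$-CNF formula and analyzes their structure.

This paper proves the same theorem by four short elementary lemmas. A single test on the samples serves two purposes: a monomial that passes it has no false positives, and a monomial of the target that passes it can be read off the samples exactly. The sample size drops to $\mathcal O(\varepsilon^{-1}qk2^k(nk+\ln(1/\delta)))$, which remains polynomial for log-term DNF formulas.

**Keywords:** proper learning, positive samples, one-sided error, $q$-bounded distributions, $k$-term DNF formulas

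## 1 Introduction

A monomial is easy to learn from its satisfying assignments: one keeps the literals that all samples have in common [17]. The result is again a monomial, and it never accepts an assignment that the target rejects. It is natural to ask for the same when the target $\varphi$ is a disjunction of $k$ monomials. For an unknown distribution $D$ on $\{0,1\}^n$ the requirements are:

(a) the learner sees only samples from $D$ conditioned on $\varphi(x)=1$,

(b) its hypothesis $h$ is a $k$-term DNF formula,

(c) $h^{-1}(1)\subseteq\varphi^{-1}(1)$ holds in every run,

(d) with probability at least $1-\delta$, the hypothesis misses at most an $\varepsilon$-fraction of the weight of $\varphi^{-1}(1)$.

For $k\ge2$ and arbitrary $D$ this is infeasible [12, 14]. Flammini, Marchetti-Spaccamela, and Kučera [7] treated $k=2$ for $q$-bounded distributions, in which any two probabilities differ by a factor of at most $q$. Liśkiewicz, Lutter, and Reischuk [10] solved the problem for these distributions and every fixed $k$; see also [6, 11]. All comparisons below refer to the ECCC version of [10].

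### 1.1 Our Contribution

We give a self-contained proof of the main theorem of [10], including its bound on the sample size.

The learner of [10] first computes a $k$-CNF formula $\psi$ that implies $\varphi$. It then lists maximal monomials of $\psi$ by a pruned depth-first search and keeps the $2^k-1$ shortest ones. Most of the proof is spent on showing that the search is efficient, and that the many maximal monomials caused by the errors of $\psi$ do not displace the useful ones.

We avoid maximal monomials altogether. Call a monomial *certified* if the samples meet every nonempty subcube obtained by adding at most $k$ literals to it. The argument has four steps.

1. A certified monomial implies $\varphi$.
2. A certified monomial of $\varphi$ appears in an explicit list of at most $(4n+1)^{k-1}$ candidates.
3. With high probability, all monomials of $\varphi$ of non-negligible weight are certified.
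4. With high probability, no inaccurate formula fits the samples as well as the disjunction of these monomials.

Hence it suffices to output the best-fitting disjunction of at most $k$ certified candidates. The only probabilistic tools are the union bound and Markov's inequality.

The bounds also improve (Table 1). In particular, polynomially many samples suffice for $k=\mathcal O(\log n)$, which answers the question on sample size at the end of [10].

| | Learner of [10] | Theorem 1 |
|---|---|---|
| batches of samples | 2 | 1 |
| sample size in terms of $n$ | $\mathcal O(n^{k+1})$ | $\mathcal O(n)$ |
| sample size in terms of $\varepsilon$ | $\mathcal O(\varepsilon^{-2})$ | $\mathcal O(\varepsilon^{-1})$ |
| exponent of $n$ in the time bound | $2^k+\mathcal O(k)$ | $\mathcal O(k^2)$ |

Table 1: The two learners. In each row the remaining parameters are fixed.

### 1.2 Related Work

The ingredients of the proof are known, and our contribution is the way they are combined.

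Fixing at most $k-1$ literals to switch off all monomials but one, and then taking the common literals of the remaining samples, goes back at least to Blum and Singh [3]. Hellerstein, Kletenik, Sellie, and Servedio [8] call such restrictions *seeds*. These algorithms use negative samples and may output more than $k$ monomials. Blum and Rudich [2] use assignments that satisfy a single monomial in a similar way for learning with queries; see also [1].

Generating candidates and then trying all sets of at most $k$ of them is the scheme of [7], where for general $k$ the candidates are tested against negative samples. Sakai, Takimoto, and Maruoka [16] obtained proper learners for arbitrary functions of $k$ terms under smooth distributions. For the monotone case see Ohguro and Maruoka [13], who achieve one-sided error from uniform positive samples, and Sakai and Maruoka [15]. De, Diakonikolas, and Servedio [5] learn from uniform satisfying assignments, but output a sampler that may err on both sides.

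Our test restates the safeguard of [10]. A monomial is certified exactly if it implies the $k$-CNF formula that Valiant's elimination algorithm [17, 14] computes from the samples. The estimate in Lemma 3 is the counting step behind Lemma 9 of [10], and Lemma 4 is a standard Chernoff-type form of Occam's razor [4]. What shortens the proof is Lemma 2: the test that excludes false positives also guarantees that the restriction method recovers a monomial exactly.

Section 2 fixes the model and Section 3 presents the learner. Sections 4 to 6 contain the proof. Section 7 shows that a factor $2^k$ in the sample size is necessary.

## 2 Preliminaries and Definitions

Let $n,k\ge1$, $q\ge1$, and $0<\varepsilon,\delta<1$. A distribution $D$ on $\mathcal X=\{0,1\}^n$ is *$q$-bounded* if $D(x)\le q\,D(y)$ for all $x,y\in\mathcal X$. We write $\mathtt{sat}(\chi)$ for the set of assignments satisfying a formula $\chi$.

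A *monomial* is a set of literals, read as their conjunction. Thus there are $4^n$ monomials, $M\wedge R$ is the set $M\cup R$, and a monomial is satisfiable exactly if it contains no pair $\ell,\overline\ell$. A *$k$-term DNF formula* is a disjunction of at most $k$ monomials. The empty monomial is the constant 1 and the empty disjunction is the constant 0. Padding with unsatisfiable monomials shows that $k$-term DNF formulas represent at most $4^{nk}$ functions.

Throughout, the target $\varphi$ is a satisfiable $k$-term DNF formula. By deleting superfluous monomials one at a time, we may assume that it is *non-redundant*: each of its monomials has a satisfying assignment that satisfies none of the others. Samples are drawn independently from the distribution $P$ obtained by conditioning $D$ on $\mathtt{sat}(\varphi)$. We abbreviate $P(\mathtt{sat}(\chi))$ by $P(\chi)$. The *relative error* of a hypothesis $h$ is

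$$\operatorname{err}(h):=1-P(h)=D(\mathtt{sat}(\varphi)\setminus\mathtt{sat}(h))\,/\,D(\mathtt{sat}(\varphi)).$$

**Definition 1.** An algorithm *learns $k$-term DNF formulas from positive samples without false positives* over $q$-bounded distributions if the following holds for every target $\varphi$ and every $q$-bounded $D$. Given $\varepsilon,\delta,k,q$ and samples from $P$, it outputs a hypothesis $h$ such that $\mathtt{sat}(h)\subseteq\mathtt{sat}(\varphi)$ always, and $\operatorname{err}(h)\le\varepsilon$ with probability at least $1-\delta$. It learns *properly* if $h$ is always a $k$-term DNF formula.

**Definition 2.** Let $E$ be a sequence of samples. A monomial $M$ is *certified* by $E$ if, for every monomial $R$ with $|R|\le k$ such that $M\wedge R$ is satisfiable, some sample in $E$ satisfies $M\wedge R$.

For a monomial $R$, let $\mathtt{com}_E(R)$ be the set of literals that are true in every sample of $E$ satisfying $R$.

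## 3 The Main Algorithm

The learner restricts the samples by a short monomial $R$ and computes their common literals. Some literals of $R$ may be common only because of the restriction, so it tries every way of dropping them.

---

**Algorithm 1:** `Certify-and-Select`$(\varepsilon,\delta,k,q)$

1. Set $p:=\varepsilon/(qk2^{k+2})$ and $N:=\lceil(2nk+\ln(2/\delta))/p\rceil$.
2. Draw positive samples $E=(e_1,\dots,e_N)$.
3. For every monomial $R$ with $|R|\le k-1$ that is satisfied by some sample, and every $R'\subseteq R$, form the *candidate* $\mathtt{com}_E(R)\setminus R'$.
4. Let $\mathcal M$ be the set of candidates that are certified by $E$.
5. Among all disjunctions $h$ of at most $k$ members of $\mathcal M$, return one that maximizes $\sum_{j=1}^N h(e_j)$.

---

**Theorem 1.** *`Certify-and-Select` properly learns $k$-term DNF formulas from positive samples without false positives over $q$-bounded distributions. It uses*

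$$N=\left\lceil\varepsilon^{-1}\,q\,k\,2^{k+2}\,\bigl(2nk+\ln(2/\delta)\bigr)\right\rceil$$

*samples and time $(2n)^{\mathcal O(k^2)}\cdot N$. For constant $k$ the time is polynomial in $(1/\varepsilon,1/\delta,n,q)$.*

This contains Theorem 1 of [10], where the sample size is bounded by

$$\sigma=\varepsilon^{-1}\,q\,k\,2^{3k+1}\bigl((2n)^{k+1}+\ln(2/\delta)\bigr)+48\,\varepsilon^{-2}\ln\bigl(2^{k^2+2}/\delta\bigr).$$

Indeed, $N\le\sigma$ because $k+2\le3k+1$, $2nk\le(2n)^{k+1}$, and the last summand of $\sigma$ absorbs the rounding.

## 4 Generating Certified Monomials

In this section $E$ is an arbitrary sequence of satisfying assignments of $\varphi$. Both lemmas rest on the same observation.

**Fact 1.** *If $x$ falsifies a disjunction $\chi$ of at most $j$ monomials, then $x$ satisfies a monomial $R$ with $|R|\le j$ and $\mathtt{sat}(R)\cap\mathtt{sat}(\chi)=\emptyset$.*

*Proof.* From each monomial of $\chi$ pick a literal that is false in $x$. Let $R$ consist of the negations of these literals. □

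**Lemma 1.** *Every certified monomial $M$ satisfies $\mathtt{sat}(M)\subseteq\mathtt{sat}(\varphi)$.*

*Proof.* Suppose that $x$ satisfies $M$ but not $\varphi$. Fact 1 gives a monomial $R$ with $|R|\le k$ that is satisfied by $x$, but by no positive sample. Then $M\wedge R$ is satisfiable and no sample satisfies it, so $M$ is not certified. □

**Lemma 2.** *Every certified monomial $M$ of $\varphi$ belongs to $\mathcal M$.*

*Proof.* By non-redundancy, some $x$ satisfies $M$ and no other monomial of $\varphi$. Apply Fact 1 to $x$ and the other monomials. This gives an $R$ with $|R|\le k-1$ such that $M\wedge R$ is satisfiable and every sample satisfying $R$ also satisfies $M$. Since $M$ is certified, there is such a sample. We claim that

$$\mathtt{com}_E(R)=M\cup R.$$

The inclusion $\supseteq$ holds by the choice of $R$. Conversely, let $\ell\notin M\cup R$ be a literal. Then $M\wedge R\wedge\overline\ell$ is satisfiable, and $R\wedge\overline\ell$ has at most $k$ literals. Since $M$ is certified, some sample satisfies $R\wedge\overline\ell$. Hence $\ell\notin\mathtt{com}_E(R)$, which proves the claim.

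Thus $M$ is the candidate for $R$ and $R'=R\setminus M$, and it is kept in step 4. □

## 5 Bounding the Failure Probability

Now let $E$ be the random sequence drawn in step 2. Since $4\le e^2$, the choice of $N$ gives

$$(1-p)^N\le e^{-pN}\le4^{-nk}\,\delta/2.\tag{1}$$

**Definition 3.** A monomial $M$ of $\varphi$ is *heavy* if $P(M)\ge\varepsilon/(4k)$. Let $\varphi^*$ be the disjunction of the heavy monomials.

The formula $\varphi^*$ does not depend on $E$. It omits at most $k$ monomials of $\varphi$, each of weight less than $\varepsilon/(4k)$, so $\operatorname{err}(\varphi^*)\le\varepsilon/4$.

**Lemma 3.** *With probability at least $1-\delta/2$, all heavy monomials are certified.*

*Proof.* Let $M$ be heavy, $|R|\le k$, and $M\wedge R$ satisfiable. Then $|\mathtt{sat}(M\wedge R)|\ge2^{-k}|\mathtt{sat}(M)|$. Since $D$ is $q$-bounded,

$$P(M\wedge R)\ge\frac{P(M)}{q\,2^k}\ge p.$$

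So the probability that no sample satisfies $M\wedge R$ is at most $(1-p)^N$. There are at most $k4^n\le4^{nk}$ pairs $(M,R)$, and the claim follows from (1) by the union bound. □

**Lemma 4.** *With probability at least $1-\delta/2$, every $k$-term DNF formula $h$ with $\operatorname{err}(h)>\varepsilon$ has $\sum_j h(e_j)<\sum_j\varphi^*(e_j)$.*

*Proof.* Fix such an $h$ and let $Z_j:=2^{\,h(e_j)-\varphi^*(e_j)}\in\{\tfrac12,1,2\}$. Then

$$\Pr[Z_j=2]\le\operatorname{err}(\varphi^*)\le\frac{\varepsilon}{4},\qquad\Pr[Z_j=\tfrac12]\ge\operatorname{err}(h)-\operatorname{err}(\varphi^*)\ge\frac{3\varepsilon}{4}.$$

Therefore $\mathbb E[Z_j]\le1+\varepsilon/4-3\varepsilon/8=1-\varepsilon/8\le1-p$. By Markov's inequality and independence,

$$\Pr\Bigl[\sum_jh(e_j)\ge\sum_j\varphi^*(e_j)\Bigr]=\Pr[Z_1\cdots Z_N\ge1]\le(1-p)^N.$$

There are at most $4^{nk}$ functions $h$, so the claim again follows from (1). □

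## 6 The Complexity and Correctness of `Certify-and-Select`

*Proof (Theorem 1).* In every run, the output $h$ is a disjunction of at most $k$ certified monomials. It is therefore a $k$-term DNF formula, and by Lemma 1 it has no false positives.

With probability at least $1-\delta$, the conclusions of Lemmas 3 and 4 both hold. By Lemma 2 all heavy monomials then belong to $\mathcal M$, so $\varphi^*$ is among the formulas compared in step 5. Hence $\sum_jh(e_j)\ge\sum_j\varphi^*(e_j)$, and Lemma 4 yields $\operatorname{err}(h)\le\varepsilon$.

It remains to bound the time. A pair $(R,R')$ is described by $k-1$ entries, each either blank or a literal marked as kept or dropped. So there are at most $L:=(4n+1)^{k-1}$ candidates. Each is computed in time $\mathcal O(nN)$. Each is tested directly by Definition 2, which takes time $\mathcal O(nN)$ for each of at most $(2n+1)^k$ monomials. Step 5 evaluates at most $(L+1)^k$ formulas, each in time $\mathcal O(knN)$. The total is $(2n)^{\mathcal O(k^2)}\cdot N$. □

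The bound $q$ on the ratio of probabilities was used only in Lemma 3, and only for two assignments that satisfy the same monomial of $\varphi$. In particular, as in [10], it suffices that $D$ is $q$-bounded on $\mathtt{sat}(\varphi)$.

## 7 Infeasibility Beyond Logarithmically Many Terms

This section is not needed for Theorem 1. In [10], an exponential lower bound for $n$-term DNF formulas is derived from a result of Kearns, Li, and Valiant [9] on clauses. Definition 1 excludes false positives with certainty, so the usual argument about all concepts consistent with the samples (cf. [12]) gives a direct bound for each $k$.

**Theorem 2.** *Let $k\le n$. If a learner in the sense of Definition 1 uses at most $m$ samples, then $m\ge(1-\varepsilon)2^k$. This holds for every hypothesis space, even if $D$ is known to be uniform.*

*Proof.* Run the learner on the constant target 1. Let $a\in\{0,1\}^k$ be a string that is not a prefix of any sample. The assignments that do not begin with $a$ are described by a disjunction of $k$ literals, which is a $k$-term DNF formula. The same samples occur with positive probability for this target, so the hypothesis must reject all assignments beginning with $a$. It therefore accepts at most a fraction $m/2^k$ of $\mathcal X$. Relative error at most $\varepsilon$ requires $m/2^k\ge1-\varepsilon$. □

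## 8 Conclusions

Proper learning of $k$-term DNF formulas from positive samples needs only the classical restriction method together with one test on the samples. For fixed $\varepsilon,\delta,q$ and $k\le n$, Theorems 1 and 2 show that polynomially many samples suffice exactly when $k=\mathcal O(\log n)$. For logarithmic $k$, however, our time bound is $n^{\mathcal O(\log^2n)}$. We leave open whether polynomial time can be achieved in this range.
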